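# Correlation detects the inputs of a monotone Boolean function: a proof by a single knockout

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Maucher *et al.* (2011) showed that an input of a monotone Boolean function is relevant exactly when it is correlated with the output, provided that the inputs are independent and the inputs and output have non-zero variance. This theorem justifies reconstructing regulatory networks from correlations of successive states. The usual proofs evaluate the covariance by averaging over both values of the input and collecting terms.

**Results:** We prove the theorem under the same assumptions without this calculation. We subtract from the function its *knockout*, in which the input is held at 0. The covariance is then a positive multiple of the mean of the difference, and the difference never changes sign. The proof has one displayed line and uses no conditional expectation, Fourier expansion or correlation inequality. The known relation between correlation and influence follows at once. For independent, identically distributed examples, we also give a short proof of an exponential error bound for the estimated influence.

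## 1 INTRODUCTION

In a Boolean model of gene regulation, every gene is either on or off, and its next state is a function of the current states of its regulators (Kauffman, 1969). If each regulator acts only as an activator or only as a repressor of a given target, this function is monotone in each variable. Maucher *et al.* (2011, Theorem 1) proved that correlation then identifies the regulators, as long as the current states are independent and all variances are non-zero. Their second theorem bounds the error made when the correlation is estimated from examples.

The first theorem has relatives in several fields. Its quantitative form says that the covariance of an input with the output equals, up to sign, the variance of the input times its influence. In reliability theory, influence is known as Birnbaum importance (Birnbaum, 1969). In learning theory, the identity is a statement about first-order Fourier coefficients (Bshouty and Tamon, 1996; O'Donnell, 2014). Heckel *et al.* (2013, Proposition 3 and Theorem 6) use it for Boolean networks, and Blanc *et al.* (2022, Lemma F.1) verify it by direct expansion. The theorem can also be deduced from the equality conditions of the Harris–Kleitman and FKG inequalities (see Chan and Pak, 2026), which are much more general results.

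The shortest earlier argument known to us first expresses the covariance through the two conditional means of the output, and then compares these means. Here we compare the function directly with a single restriction of itself, which makes the first step unnecessary.

Both ingredients of this approach have precedents. Subtracting a reference value inside a covariance is a familiar device in proofs of Chebyshev's inequality for monotone functions. Comparing an outcome with the outcome after removal of a cause is standard in causal inference. The closest instance we know is the analysis of the excess risk ratio under exogeneity and monotonicity by Tian and Pearl (2000). Our contribution is the resulting short proof; the theorem and the influence identity are not new.

Section 2 contains the proofs, and Section 3 illustrates the argument and its assumptions. Section 4 compares it step by step with the earlier proofs.

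## 2 METHODS—KNOCKOUTS AND MONOTONE FUNCTIONS

*Boolean networks:* a network on $n$ nodes is a map $F=(f_1,\dots,f_n)$ with $f_j:\{0,1\}^n\to\{0,1\}$. An *example* is a pair $(x,F(x))$ consisting of a state and its successor.

*Knockout and relevance:* we write $f(x)|_{x_i=b}$ for the value of $f$ after the $i$-th coordinate of $x$ has been replaced by $b$. The restriction with $b=0$ is the *knockout* of variable $i$. The function $f$ *depends* on variable $i$, and the variable is *relevant*, if changing $x_i$ changes $f(x)$ for some $x$. Equivalently, $f$ differs from its knockout.

*Monotonicity:* $f$ is *increasing* in variable $i$ if $f(x)|_{x_i=0}\le f(x)|_{x_i=1}$ for all $x$, and *decreasing* if the reverse inequality holds for all $x$. In either case it is *monotone in variable $i$*. A *monotone* function is monotone in every variable, with a direction that may vary between variables.

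*Distributions and influence:* a random state $X$ has a *product distribution* $D$ if its coordinates are independent. Let $\mu_i=E[X_i]$ and $\sigma_i^2=\mu_i(1-\mu_i)$. If all $\sigma_i$ are non-zero, every state has positive probability. The *influence* of variable $i$ is

$$I_{D,i}(f)=P\big[f(X)|_{x_i=0}\ne f(X)|_{x_i=1}\big].$$

*Pearson correlation:* for random variables $U,Y$ with non-zero standard deviations $\sigma_U,\sigma_Y$, this is $\rho(U,Y)=\mathrm{Cov}(U,Y)/(\sigma_U\sigma_Y)$. It vanishes exactly when the covariance does.

**THEOREM 1** (Maucher *et al.*, 2011). *Let $f:\{0,1\}^n\to\{0,1\}$ be monotone in variable $i$, and let $X$ have a product distribution in which every coordinate has non-zero variance. Then $f$ depends on variable $i$ if and only if $\mathrm{Cov}(X_i,f(X))\neq0$. If $f(X)$ also has non-zero variance, this is equivalent to $\rho(X_i,f(X))\ne0$.*

PROOF. Let $h(x)=f(x)-f(x)|_{x_i=0}$. The knockout $f(X)|_{x_i=0}$ is independent of $X_i$, and $X_ih(X)=h(X)$ because $h$ vanishes where $x_i=0$. Hence

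$$\mathrm{Cov}(X_i,f(X))=\mathrm{Cov}(X_i,h(X))=(1-\mu_i)\,E[h(X)].\tag{1}$$

By monotonicity, $h\ge0$ everywhere or $h\le0$ everywhere. As $\mu_i<1$ and every state has positive probability, (1) is zero exactly when $h\equiv0$, that is, when $f$ does not depend on variable $i$. ■

*Sign and size of the correlation:* Maucher *et al.* also obtain the influence from the modified correlation $\tilde\rho(U,Y)=\mathrm{Cov}(U,Y)/\sigma_U^2$. Equation (1) gives this too, and its derivation is valid for every product distribution.

**COROLLARY 1.** *Let $f$ be a Boolean function that is monotone in variable $i$, and let $X$ have a product distribution $D$ with $\sigma_i\neq0$. Then*

$$\tilde\rho(X_i,f(X))=\pm I_{D,i}(f),$$

*with the plus sign if $f$ is increasing in variable $i$ and the minus sign if it is decreasing.*

PROOF. With the sign as stated, $\pm h(X)$ is the indicator of the event that $X_i=1$ and $f(X)|_{x_i=0}\ne f(X)|_{x_i=1}$. These two conditions are independent, so $E[h(X)]=\pm\mu_iI_{D,i}(f)$. Substitute this in (1) and divide by $\sigma_i^2$. ■

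*Hoeffding's inequality:* the remaining results concern estimation and are not needed for Theorem 1. They use one published result (Hoeffding, 1963, Theorem 2, applied to both tails). If $S$ is a sum of independent random variables confined to intervals of lengths $c_1,\dots,c_m>0$, then for $\epsilon>0$,

$$P\big[|S-E[S]|\ge\epsilon\big]\le2\exp\Big(-2\epsilon^2\Big/\sum_kc_k^2\Big).$$

*Estimating the influence:* given Boolean pairs $(u_1,y_1),\dots,(u_m,y_m)$ with sample means $\bar u$ and $\bar y$, the estimator of Maucher *et al.* is

$$\tilde r=\frac{\frac1m\sum_ku_ky_k-\bar u\,\bar y}{\bar u(1-\bar u)}.$$

It is defined when $0<\bar u<1$. The following explicit form of their Theorem 2 needs no error estimates for products or quotients. With $U=X_i$ and $Y=f(X)$ as in Corollary 1, it bounds the error of $|\tilde r|$ as an estimate of the influence.

**THEOREM 2.** *Let $(u_k,y_k)$, $k=1,\dots,m$, be independent copies of a pair $(U,Y)$ of Boolean random variables, where $\delta\le E[U]\le1-\delta$ for some $\delta>0$. For every $\epsilon>0$,*

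$$P\big[\tilde r\text{ is undefined or }|\tilde r-\tilde\rho(U,Y)|\ge\epsilon\big]\le4\exp\big(-m\delta(1-e^{-\epsilon^2})\big).$$

PROOF. Put $a_b=E[Y\mid U=b]$. The variable $Y-a_0-(a_1-a_0)U$ has mean zero given either value of $U$, so it is uncorrelated with $U$. Thus $\tilde\rho(U,Y)=a_1-a_0$. Let $N=\sum_ku_k$. For $0<N<m$, the same fact applied to the empirical distribution gives

$$\tilde r=\frac1N\sum_{k:\,u_k=1}y_k-\frac1{m-N}\sum_{k:\,u_k=0}y_k .$$

Condition on $u_1,\dots,u_m$. Then $\tilde r$ is a sum of independent terms and has mean $a_1-a_0$. The squared interval lengths of its terms add up to

$$\frac1N+\frac1{m-N}\le\frac2{\min(N,m-N)}.$$

By Hoeffding's inequality, the conditional probability of the event in the theorem is at most

$$2e^{-\epsilon^2\min(N,m-N)}\le2e^{-\epsilon^2N}+2e^{-\epsilon^2(m-N)}.$$

This bound also holds for $N\in\{0,m\}$, where it exceeds 1. Since $N$ is binomial,

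$$E\big[e^{-\epsilon^2N}\big]=\big(1-E[U](1-e^{-\epsilon^2})\big)^m\le\exp\big(-m\delta(1-e^{-\epsilon^2})\big).$$

The same estimate holds for $m-N$, and taking expectations completes the proof. ■

*Recovering a network:* for each pair $(i,j)$, compute $\tilde r$ from the values of $x_i$ and $f_j(x)$ in the examples. As in the method of Maucher *et al.*, report an edge $i\to j$ if the correlation is large: we require that $\tilde r$ is defined and $|\tilde r|\ge T$ for a threshold $T$. Give the edge the sign of $\tilde r$.

**COROLLARY 2.** *Let all $f_j$ be monotone. Suppose that $m$ noise-free examples have initial states drawn independently from a product distribution with $0<\delta\le\mu_i\le1-\delta$ for all $i$. Suppose also that every relevant variable of every $f_j$ has influence at least $\tau\in(0,1]$. Then the threshold $T=\tau/2$ returns exactly the true edges, with their signs, with probability at least $1-4n^2e^{-m\delta\tau^2/8}$.*

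PROOF. By Corollary 1, $\tilde\rho=0$ for absent edges. For present edges, $\tilde\rho$ has the correct sign and absolute value at least $\tau$. It therefore suffices that all $n^2$ estimates are defined and have error less than $\tau/2$. Apply Theorem 2 with $\epsilon=\tau/2$, the inequality $1-e^{-t}\ge t/2$ for $0\le t\le1$, and a union bound. ■

## 3 WORKED EXAMPLES

*An activator, a repressor and a bystander:* let $f(x_1,x_2,x_3)=x_1(1-x_2)$ under a product distribution. Table 1 lists the three knockouts and the covariances given by (1).

**Table 1.** Covariances obtained from knockouts

| Variable | Knockout | Difference $h$ | $(1-\mu_i)E[h(X)]$ |
|---|---|---|---|
| $x_1$ (activator) | $0$ | $x_1(1-x_2)$ | $\sigma_1^2(1-\mu_2)$ |
| $x_2$ (repressor) | $x_1$ | $-x_1x_2$ | $-\sigma_2^2\mu_1$ |
| $x_3$ (irrelevant) | $f$ | $0$ | $0$ |

*A non-monotone function:* for $f=x_1\text{ XOR }x_2$ and $i=1$, we have $h=x_1(1-2x_2)$. Equation (1) still holds, but $h$ takes both signs and has mean zero under the uniform distribution. The relevant variable $x_1$ is then uncorrelated with the output.

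*A frozen input:* the condition of non-zero variances in the original theorem has to include the other inputs as well. Take $f=x_1\vee(x_2\wedge x_3)$ with $\mu_1=\mu_2=1/2$ and $\mu_3=0$. Both $X_2$ and $f(X)$ have non-zero variance, and $f$ depends on $x_2$. However, $f(X)=X_1$ almost surely, so the correlation is zero. Corollary 1 covers such distributions: a non-constant input is correlated with the output exactly when its influence is positive.

## 4 DISCUSSION

The natural benchmark for the proof of Theorem 1 is the standard argument in its most compressed form. With $Y=f(X)$, it reads

$$\begin{aligned}\mathrm{Cov}(X_i,Y)&=\mu_iE[Y\mid X_i=1]-\mu_i\big(\mu_iE[Y\mid X_i=1]+(1-\mu_i)E[Y\mid X_i=0]\big)\\&=\mu_i(1-\mu_i)\big(E[Y\mid X_i=1]-E[Y\mid X_i=0]\big)\\&=\mu_i(1-\mu_i)\,E\big[f(X)|_{x_i=1}-f(X)|_{x_i=0}\big],\end{aligned}$$

followed by the observation that the last integrand has constant sign. This argument uses the law of total expectation, collects terms, and applies independence to each of the two conditional means. Maucher *et al.* organize the same calculation as an iterated expectation, and Blanc *et al.* carry it out for $\pm1$-valued variables.

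The knockout proof keeps the final observation about signs and drops the calculation. It has one restriction instead of two, uses independence once, and replaces the averaging over $X_i$ by the pointwise identity $x_ih=h$. The saving comes from not evaluating more than the theorem requires. Deciding whether the covariance vanishes needs neither the factor $\mu_i(1-\mu_i)$ nor the influence, and both can be read off afterwards, as in Corollary 1. Since the earlier proofs are already short, the gain in length is modest. The main benefit is that each equality in (1) can be checked at sight.

The proof also shows which assumptions matter. It never uses that the output is Boolean or that the other inputs are independent of one another. Theorem 1 therefore holds verbatim for real-valued $f$ monotone in variable $i$, under any distribution of full support for which $X_i$ is independent of the vector of remaining inputs.

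The independence of $X_i$ cannot simply be dropped. If $f=x_2$ and $X_1$ is correlated with $X_2$, then the irrelevant input $X_1$ is correlated with the output. In particular, our results give no guarantee for general time series, where coordinates and successive examples may be dependent.

## 5 CONCLUSION

For independent, non-constant Boolean inputs, the covariance between an input and the output is a positive multiple of the mean effect of knocking that input out. If the function is monotone in that input, the effects in different states cannot cancel. These two facts prove the correlation theorem of Maucher *et al.*
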